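# Tight Rényi Privacy for Bags of Words under the Earth Mover's Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the privacy of a document whose words are randomised independently and then released as a bag. Fernandes, Dras and McIver showed that an $\epsilon d$-private mechanism on words gives $\epsilon N E_d$-privacy on bags of size $N$, where $E_d$ is the Earth Mover's metric. Imola, Roy Chowdhury and Chaudhuri reduced the factor $N$ to roughly $\sqrt N$ for approximate privacy, at a cost exponential in the diameter of the space. We prove a bound on the Rényi divergence of every order, in every pseudometric space, in which each word's move is discounted by its share of the surrounding words. The bound contains the original theorem and needs no assumption on the diameter. For every bag and every list of move lengths it is optimal in the worst case, at all orders at least 2, up to absolute constants in the order and in the value. We also give versions with small explicit constants, one of which becomes exact as $\epsilon$ times the diameter tends to zero.

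## 1 Introduction

One way to disguise a text is to replace each word at random by a word of similar meaning, and to publish the result without its word order. Fernandes, Dras and McIver [9] gave this procedure a formal guarantee. Let $K$ be an $\epsilon d$-private mechanism on words, and let $K^\star$ apply $K$ independently to each word of a bag. Their main theorem [9, Thm. 1] says that for bags $b,b'$ of size $N$ and every event $Z$,

$$K^\star(b)(Z)\ \le\ e^{\epsilon N E_d(b,b')}\,K^\star(b')(Z). \tag{1}$$

This bound does not reflect the adversary's uncertainty about which input word produced which output word. Imola, Roy Chowdhury and Chaudhuri [13, Thms. 1.2 and 4.3] exploited that uncertainty through privacy amplification by shuffling. On a space of diameter $D$ they replace the exponent in (1) by

$$\eta=O\Big(\epsilon\sqrt{Ne^{\epsilon D}\ln(N/\delta)}\Big)\,E_d(b,b'), \tag{2}$$

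with an additive error $\delta e^{\eta}$. This gains nothing once $\epsilon D>\ln N$, so one remote word removes the improvement. Yet a word with many close neighbours should be well hidden whatever else the document contains. We therefore ask:

> Given the positions of the words in a document, and the distance each is moved, how much can the output bag reveal about the change?

We answer with a quantity $R_\beta$, the *crowd cost*, which has the following properties for an absolute constant $C$.

**Privacy:** For every $\epsilon d$-private $K$, the Rényi divergence of order $\alpha$ between $K^\star(b)$ and $K^\star(b')$ is at most $R_{C\alpha}$. For an optimal matching of the bags this never exceeds the exponent in (1).

**Optimality:** For every $\alpha\ge2$, every $b$ and every list of move lengths, some $b'$ and some $K$, with the same $\epsilon$, give divergence at least $R_{\alpha/C}/C$. When the moves are short and optimally matched, this holds for the given pair $b,b'$ in the given space.

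In §2 we define the crowd cost. In §3 we state the privacy theorem and its explicit versions, and in §4 the lower bound. In §5 we return to text documents and compare with (2). Complete proofs are in Appendix A.

We write $\mathbb D\mathcal Y$ for the probability distributions on a measurable space $\mathcal Y$. The Rényi divergence of order $\alpha>1$ is

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int (dP/dQ)^\alpha\,dQ .$$

It is nondecreasing in $\alpha$. Its limits are the Kullback–Leibler divergence $D_1$ and $D_\infty=\ln\sup_Z P(Z)/Q(Z)$.

## 2 Documents, Crowds and Earth Moving

Fix a pseudometric space $(\mathcal X,d)$ of words and $\epsilon>0$. Call a function $q\ge0$ on $\mathcal X$ *smooth* if $q(z)\le e^{\epsilon d(z,z')}q(z')$ for all $z,z'$. A mechanism $K:\mathcal X\to\mathbb D\mathcal Y$ is *$\epsilon d$-private* [5] if $z\mapsto K(z)(Z)$ is smooth for each event $Z$. We allow any output space. Since $t(1-t)$ increases on $[0,\frac12]$,

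$$\text{if $q$ is smooth and } 0<q\le\tfrac12,\text{ then $1-q$ is smooth.} \tag{3}$$

### 2.1 Matchings

**Definition 1.** A *matching* of two bags of size $N$ is a pair of listings $b=\langle x_1,\dots,x_N\rangle$ and $b'=\langle x'_1,\dots,x'_N\rangle$. Its scaled move lengths are $a_i=\epsilon d(x_i,x_i')$. Its *separations* are $\Delta_{ii}=0$ and

$$\Delta_{ij}=\epsilon\max\{d(z,z'):z\in\{x_i,x_i'\},\ z'\in\{x_j,x_j'\}\}\qquad(i\ne j).$$

For any $a\ge 0$ we write $\bar a=\min(a,1)$.

For bags of equal size, $\epsilon NE_d(b,b')$ is the minimum of $\sum_i a_i$ over matchings [9]. We use Kantorovich–Rubinstein duality in the following form. If a matching minimises $\sum_i c(x_i,x_i')$ for a pseudometric $c$, then there is a *potential* $u:\mathcal X\to\mathbb R$ with

$$|u(z)-u(z')|\le c(z,z')\ \text{ for all }z,z',\qquad u(x_i)-u(x_i')=c(x_i,x_i')\ \text{ for all }i.$$

### 2.2 Sharing the crowd

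Each word can help to hide the moves of other words. It has a limited amount of help to give, and less of it at a distance.

**Definition 2 (Allocation).** An *allocation* is a nonnegative $N\times N$ matrix $W$ such that

$$\sum_{i:\ \Delta_{ij}\ge t}W_{ij}\ \le\ e^{-t}\qquad\text{for all }j\text{ and all }t\ge0. \tag{4}$$

The *cover* received by word $i$ is $w_i=\sum_jW_{ij}$.

For example, let word $j$ draw a standard exponential radius and then choose one word whose separation from it is at most that radius. The probabilities of its choices satisfy (4).

**Definition 3 (Crowd cost).** For $\beta>0$ put

$$\psi_\beta(a,w)=\begin{cases}a&\text{if }w\le\beta a,\\ \beta\bar a^{\,2}/w&\text{if }w>\beta a,\end{cases}$$

and put $\psi_\infty(a,w)=a$. The *crowd cost* of a matching is

$$R_\beta=\inf_W\sum_i\psi_\beta(a_i,w_i),$$

where $W$ ranges over allocations.

A word with little cover pays the full length of its move, and a word with enough cover pays in inverse proportion to its cover. Unmoved words pay nothing. For $a>0$,

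$$\psi_\beta(a,w)\le\min\{a,\ \beta a^2/w\},\quad\text{with equality if }a\le1. \tag{5}$$

As an illustration, suppose that the words fall into topics $G$, with separations at most $L$ inside each topic. The topics may be arbitrarily far apart. Write $a(G)=\sum_{i\in G}a_i$, and take $W_{ij}=e^{-L}a_i/a(G)$ for $i,j\in G$ whenever $a(G)>0$. Then

$$R_\beta\le\beta e^L\sum_G\frac{a(G)^2}{|G|}. \tag{6}$$

## 3 Rényi Privacy and the Earth Mover's Metric

Inequality (1) is a statement about $D_\infty$. At that order no improvement is possible, for any pair of bags.

**Lemma 1.** For all $b,b'$ of size $N$, some $\epsilon d$-private $K$ attains $D_\infty(K^\star(b)\|K^\star(b'))=\epsilon NE_d(b,b')$.

*Proof.* Take a potential $u$ for $\epsilon d$. Shift and clip it so that $u\le0$, keeping its differences on the two bags. Let $K(z)$ output $1$ with probability $e^{u(z)}/2$ and $0$ otherwise. This is private by (3). The all-ones output has probability ratio $e^{\epsilon NE_d(b,b')}$. ∎

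The event used here is very unlikely. Divergences of finite order weigh such events by their probability [15], and for them much more is true. From now on $C=2^{17}$, a constant we have not optimised.

**Theorem 1.** Let $K$ be $\epsilon d$-private and let $b,b'$ be bags of size $N$. For every matching and every $1<\alpha\le\infty$,

$$D_\alpha\big(K^\star(b)\,\|\,K^\star(b')\big)\ \le\ R_{C\alpha}\ \le\ \sum_i a_i .$$

*Proof (Sketch).* The full proof is in App. A.1. We move the output distributions of the well-covered words simultaneously along paths. The divergence is then controlled by exponential moments of the score of the output bag. An adversary sees only symmetric functions of the outputs, so an exchange identity lets us transfer a fraction $W_{ij}/w_i$ of word $i$'s score to word $j$. Under (4), Hardy's inequality bounds what each word receives. A quadratic correction, also invisible to symmetric functions, cancels the variance that the transfer creates for long moves. ∎

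With an optimal matching, the case $\alpha=\infty$ is (1).

### 3.1 Bounds with small constants

The same method gives bounds suited to numerical use. Let $L$ be $\epsilon$ times the diameter of the set of words occurring in $b$ or $b'$.

**Theorem 2.** Let $b,b'$ have size $N$, and let $1<\alpha<\infty$.

(a) For every $\epsilon d$-private $K$ and every matching, with $m_i=e^{-L}+\sum_{j\ne i}e^{-\Delta_{ij}}$,

$$D_\alpha\big(K^\star(b)\|K^\star(b')\big)\le3\alpha\Big(\sum_i\frac{a_i}{\sqrt{m_i}}\Big)^2 .$$

(b) For every $\epsilon d$-private $K$,

$$D_\alpha\big(K^\star(b)\|K^\star(b')\big)\le\alpha\rho,\qquad \rho:=\min\{3e^L,\ \tfrac12e^{2L}\}\;N\epsilon^2E_d(b,b')^2 .$$

(c) For some $\epsilon d$-private $K$,

$$D_1\big(K^\star(b)\|K^\star(b')\big)\ge\frac{N\epsilon^2E_d(b,b')^2}{2(1+L/2)^2}.$$

The proof is in App. A.1. By (b) and (c), the best zero-concentrated privacy parameter [4] valid for all $K$ is $(\frac12+O(L))N\epsilon^2E_d(b,b')^2$ as $L\to0$. This holds uniformly over $N$, the space and the pair of bags.

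### 3.2 Properties of the crowd cost

Two known bounds correspond, up to constants, to particular allocations.

- The identity matrix gives the composition bound $O(\alpha\sum_i a_i^2)$ of [4].
- If only word 1 moves, we may take $W_{1j}=e^{-\Delta_{1j}}$. Suppose all distinct words are at scaled distance $\epsilon_0\ge1$. Then we obtain $C\alpha e^{\epsilon_0}/N$ for $\alpha<N/(C\epsilon_0e^{\epsilon_0})$. This is the Rényi bound of Feldman, McMillan and Talwar [8], including its range of orders.

A direct use of the clone decomposition [7] would write the distribution of word $j$ as a mixture containing that of each word $i$ with weight $W_{ij}$. The natural condition for this is $\sum_iW_{ij}e^{\Delta_{ij}}\le1$. It is stronger than (4), and it can lose an unbounded factor.

To see this, take $\epsilon=\ln2$ and put $2^k$ words at the point $k$ of the line, for $1\le k\le2n$. For $k\le n$ move each of them by scaled length $\zeta2^{-k/2}$, with $\zeta$ tiny.

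- Under (4), each word at a point $l>n$ can spread weight $2^{k-l-2}$ evenly over the words at each point $k\le n$. This gives $\sum a_i^2/w_i\le4\zeta^2$.
- The stronger condition forces $\sum_iw_i2^{-x_i}\le\sum_j2^{-x_j}=2n$. Cauchy–Schwarz then gives $\sum a_i^2/w_i\ge n\zeta^2/2$.

## 4 Optimality of the Crowd Cost

**Theorem 3.** Let $2\le\alpha<\infty$, and consider a matching of $b,b'$ of one of the following kinds.

1. *Short moves.* It minimises $\sum_i\min(a_i,\frac12)$ among all matchings, and every $a_i\le1$.
2. *Outward moves of any length.* The space is $\mathcal X=\mathcal X_0\cup\{x_1',\dots,x_N'\}$, where $\mathcal X_0$ is any pseudometric space containing $b$. Each $x_i'$ is a new point attached to $x_i$ by an edge of length $r_i\ge0$, so that $d(x_i',z)=r_i+d(x_i,z)$ for $z\ne x_i'$.

Then some $\epsilon d$-private $K$ on $\mathcal X$, with countably many outputs, satisfies

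$$D_\alpha\big(K^\star(b)\|K^\star(b')\big)\ \ge\ R_{\alpha/C}/C .$$

*Proof (Sketch).* The full proof is in App. A.2. The minimax theorem turns a large crowd cost into one of two certificates. The first is a weighting of the words. From it we build a mechanism that reports a noisy weight level together with a biased sign. The second is a set of long moves with too small a crowd, and a binary mechanism detects these. ∎

In the first case, (5) gives $R_{C\alpha}\le C^2R_{\alpha/C}$. Theorems 1 and 3 therefore determine the worst divergence for that particular pair up to an absolute factor. This covers, in any space:

- every pair with $\epsilon NE_d(b,b')\le\frac12$;
- every pair with $L\le1$;
- every pair in which each $x_i'$ is within $1/\epsilon$ of $x_i$ and no closer to another word of $b$.

The second case answers the question of §1. Fix the distances among the words of $b$, and the lengths $r_i$. Outward moves make every separation as large as the triangle inequality permits, so they maximise the crowd cost. Hence, computing $R$ with $\Delta_{ij}=\epsilon(r_i+d(x_i,x_j)+r_j)$ for $i\ne j$,

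$$\frac{R_{\alpha/C}}{C}\ \le\ \sup D_\alpha\big(K^\star(b)\|K^\star(b')\big)\ \le\ R_{C\alpha}\qquad(\alpha\ge2).$$

The supremum is over ambient spaces, bags $b'$ with $d(x_i,x_i')=r_i$, and $\epsilon d$-private mechanisms.

## 5 Privacy for Text Documents

Algorithm 2 of [9] embeds each word in $\mathbb R^n$, adds Laplace noise and rounds to the nearest word. On one word this is $\epsilon d$-private for the Euclidean distance between embeddings [9, Thm. 2]. Our upper bounds therefore apply to that algorithm unchanged, with no effect on its utility. They can be restated in the style of (1).

**Corollary 1.** Let $K$ be $\epsilon d$-private, let $\rho$ be as in Theorem 2, and let $0<\delta<1$. Put

$$\eta=2\sqrt{\rho\ln(1/\delta)}\ \le\ \epsilon\sqrt{12Ne^L\ln(1/\delta)}\;E_d(b,b').$$

Then for every event $Z$,

$$K^\star(b)(Z)\le e^{\eta}K^\star(b')(Z)+\delta e^{\eta/2}\qquad\text{and}\qquad K^\star(b)(Z)\le e^{\rho+\eta}K^\star(b')(Z)+\delta .$$

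*Proof.* We use the conversion of [4]. Assume $\rho>0$, since otherwise the two distributions coincide. For $t\ge\rho$, apply Markov's inequality at order $\alpha=(t+\rho)/(2\rho)$. It shows that, under $K^\star(b)$, the log-likelihood ratio exceeds $t$ with probability at most $e^{-(t-\rho)^2/(4\rho)}$. Taking $t=\rho+\eta$ gives the second claim. Taking $t=\eta$ gives the first when $\eta\ge\rho$. If $\eta<\rho$, then $\delta e^{\eta/2}=e^{\eta/2-\eta^2/(4\rho)}\ge1$. ∎

The first inequality has the form of (2). It removes $N$ from the logarithm and uses only the diameter of the two documents. For example, let $L=1$, $\epsilon NE_d=4$ and $\delta=10^{-5}$. The second inequality replaces the exponent $4$ in (1) by $2.8$ when $N=400$, and by $0.53$ when $N=10^4$.

The larger gain is for documents with several topics. By (6), both inequalities hold with $\rho=Ce^{L}\sum_Ga(G)^2/|G|$ and $\eta=2\sqrt{\rho\ln(1/\delta)}$, where $L$ now bounds only the separations within a topic. The distances between topics do not appear, whereas (2) grows exponentially with them.

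## 6 Related Work

*Earth Mover's privacy.* The closest results are (1), due to Fernandes, Dras and McIver [9], and (2), due to Imola, Roy Chowdhury and Chaudhuri [13]. The idea of applying shuffle amplification to $K^\star$ belongs to [13]. That paper also treats bags of unequal sizes by resampling, which we do not consider.

*Amplification by shuffling.* General bounds for datasets differing in one entry appear in [3, 6, 7, 8]. Wang et al. [18] cover metric-private randomisers through the largest distance from the changed entry. Athanasiou, Chatzikokolakis and Palamidessi [2] also study metric privacy with a shuffler, and Takagi and Liew [17] analyse shuffling beyond pure local privacy. Here many entries change at once and must share a crowd of varying density.

*Permutation mixtures.* Han and Niles-Weed [11] and Liang and Han [14] compare a shuffled product distribution with its i.i.d. counterpart. The former also bound total variation after a change in one coordinate.

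*Borrowed techniques.* Differentiating a norm with a moving exponent, as in Lemma A2, goes back to Gross [10]. Lemma A3 is an antisymmetry identity of the kind used in Stein's method. The proof of Theorem 2(a) uses the clones of [7]. The first mechanism in App. A.2 draws on smooth sensitivity [16] and inverse sensitivity [1].

## 7 Conclusions

The worst-case Rényi privacy of word-by-word obfuscation is determined, up to absolute constants, by how the words can share their neighbours. The Earth Mover's bound of [9] is the case of infinite order.

There are three limitations. The constant in Theorem 1 is large, so Theorem 2 is preferable for computation. The lower bounds concern the worst word mechanism, and the Laplace mechanism may leak less. Finally, for a specified pair with long moves that are not outward, we do not claim that the crowd cost is tight.

## Appendix A

### A.1 Proofs Omitted from §3

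For the words $z$ of the two bags, let $k_z$ be the density of $K(z)$ with respect to $K(x_1)$. After a change on a null set, $k_z\le e^{\epsilon d(z,z')}k_{z'}$ everywhere, and all these densities are bounded above and away from zero. This justifies the differentiations below. We identify an output bag with a uniformly random listing of it.

We use paths

$$p_{i,t}=(1-\theta_i(t))\,k_{x_i'}+\theta_i(t)\,k_{x_i},\qquad 0\le t\le1,$$

where $\theta_i:[0,1]\to[0,1]$ is continuously differentiable. The *score* $s_{i,t}=\partial_t\ln p_{i,t}$ has mean zero under $p_{i,t}$.

At a fixed time we drop $t$ and use the following notation.

- $Y=(Y_1,\dots,Y_N)$ has law $\mu=\bigotimes_ip_i$, and $S=\sum_is_i(Y_i)$.
- $\widehat T$ is the conditional expectation of $T$ given the bag of $Y$.
- $\|\cdot\|_{r,i}$ is the norm of $L^r(p_i)$.
- $\ell_{ij}=p_i/p_j$. By Definition 1, $\ell_{ij}\le e^{\Delta_{ij}}$.

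**Lemma A1 (Paths).** For each of the following properties there is a choice of $\theta_i$, with $\theta_i(0)=0$ and $\theta_i(1)=1$, for which it holds at all times.

- (P1) The values of $s_i$ lie in an interval of length $2a_i$.
- (P2) $|s_i|\le4a_i$ and $\|s_i\|_{4,i}\le16\bar a_i$.

*Proof.* Assume $a=a_i>0$, since otherwise the score vanishes. Let $p=k_{x_i}$, $q=k_{x_i'}$, $p_\theta=(1-\theta)q+\theta p$ and $z_\theta=(p-q)/p_\theta$. The score is $\theta'z_\theta$.

The function $z_\theta$ increases with $p/q\in[e^{-a},e^a]$. It therefore lies in an interval containing $0$ of length

$$B(\theta)=\frac{e^a-1}{1+\theta(e^a-1)}+\frac{1-e^{-a}}{1-\theta(1-e^{-a})},\qquad\text{and}\qquad\int_0^1B=2a .$$

With $\vartheta=\min(\theta,1-\theta)$ we also have $|z_\theta|\le1/\vartheta$ and $\int|z_\theta|p_\theta\le2$. Hence

$$\|z_\theta\|_{L^4(p_\theta)}\le V(\theta):=\min\{B(\theta),(2\vartheta^{-3})^{1/4}\},\qquad\int_0^1V\le\min(2a,8)\le8\bar a .$$

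For positive continuous $\omega$, define $\theta(t)$ by $\int_0^{\theta(t)}\omega=t\int_0^1\omega$, so that $\theta'=(\int_0^1\omega)/\omega(\theta)$. The choice $\omega=B$ gives (P1). The choice $\omega=B/(2a)+V/(8\bar a)$ has integral at most $2$ and gives (P2). ∎

**Lemma A2 (Interpolation).** Let $1<\alpha<\infty$, and let $P_t$ be the law of the bag under $\mu_t$. Suppose that $\ln\mathbb E\,e^{\lambda\widehat S}\le\rho\lambda^2$ at every time and for all $0<\lambda\le\alpha$. Then $D_\alpha(P_1\|P_0)\le\alpha\rho$.

*Proof.* The function $g=\ln(dP_1/dP_0)$ is bounded and symmetric. Put $\lambda=\alpha-t$ and $H(t)=\lambda^{-1}\ln\mathbb E_{\mu_t}e^{\lambda g}$. Then $H(0)=\frac{\alpha-1}{\alpha}D_\alpha$ and $H(1)=D_\alpha$.

Let $\nu$ be the probability measure proportional to $e^{\lambda g}\mu_t$. We compute:

$$\begin{aligned}
\lambda^2H'(t)&=\lambda\,\mathbb E_\nu S-D_1(\nu\|\mu_t)&&\text{“differentiation”}\\
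&=\lambda\,\mathbb E_\nu\widehat S-D_1(\nu\|\mu_t)&&\text{“$d\nu/d\mu_t$ is symmetric”}\\
&\le\ln\mathbb E_{\mu_t}e^{\lambda\widehat S}&&\text{“Jensen”}\\
&\le\rho\lambda^2&&\text{“hypothesis”.}
\end{aligned}$$

Thus $D_\alpha/\alpha=H(1)-H(0)\le\rho$. ∎

**Lemma A3 (Exchange).** For bounded $f$, the variable $T=(f(Y_j)-f(Y_i))\,\ell_{ij}(Y_j)$ has $\widehat T=0$.

*Proof.* The case $i=j$ is trivial. Otherwise let $F$ be bounded and symmetric. Then $\mathbb E[FT]$ is the integral of $F(y)(f(y_j)-f(y_i))$ against $p_i(y_i)p_i(y_j)\prod_{l\ne i,j}p_l(y_l)$. Exchanging $y_i$ and $y_j$ preserves this measure and changes the sign of the integrand. ∎

**Lemma A4 (The load on one word).** Let $W$ be an allocation, fix $j$, and let $|g_i|\le1/12$ for all $i$. Then $X=\sum_iW_{ij}\,g_i(Y_j)\,\ell_{ij}(Y_j)$ satisfies

$$\ln\mathbb E\,e^X\le\sum_iW_{ij}\Big(\int g_ip_i+16\|g_i\|_{4,i}^2\Big).$$

*Proof.* We first show that, for integers $k\ge2$,

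$$\mathbb E|X|^k\le(2k)^k\sum_iW_{ij}\|g_i\|_{2k,i}^k. \tag{7}$$

List the indices in decreasing order of $\Delta_{ij}$. Give them consecutive intervals $J_i\subseteq(0,1]$ of lengths $W_{ij}$, starting from $0$. By (4), each $v\in J_i$ satisfies $v\le e^{-\Delta_{ij}}$. So $0\le v\ell_{ij}\le1$ and $\mathbb E[v\ell_{ij}(Y_j)]=v$.

Put $k'=k/(k-1)$ and $\kappa=2k/(2k-1)$. Let $h\ge0$ be a function of $Y_j$ with $\mathbb Eh^{k'}=1$. Let $H$ be the decreasing rearrangement of $h^\kappa$ on $(0,1]$, and put $A(v)=v^{-1}\int_0^vH$.

A weight with values in $[0,1]$ and mean $v$ integrates $h^\kappa$ to at most $\int_0^vH$. Hence, for $v\in J_i$, Hölder's inequality under $p_i$ gives

$$\mathbb E\big[h|g_i|\ell_{ij}\big]\le\|g_i\|_{2k,i}\,\big(\mathbb E[h^\kappa\ell_{ij}]\big)^{1/\kappa}\le\|g_i\|_{2k,i}\,A(v)^{1/\kappa}.$$

Integrate over $J_i$, sum over $i$, and apply Hölder's inequality on $(0,1]$:

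$$\mathbb E[h|X|]\le\Big(\sum_iW_{ij}\|g_i\|_{2k,i}^k\Big)^{1/k}\,\|A\|_{r}^{1/\kappa},\qquad r=\frac{k'}{\kappa}=\frac{2k-1}{2k-2}.$$

Hardy's inequality [12, Thm. 327] states that $\|A\|_r\le\frac r{r-1}\|H\|_r$ for $r>1$. Here $\|H\|_r=1$ and $r/(r-1)=2k-1$. Taking the supremum over $h$ proves (7).

Next, $\|g_i\|_{2k,i}^k\le12^{2-k}\|g_i\|_{4,i}^2$. The series $\sum_{k\ge2}12^{2-k}(2k)^k/k!$ has first term $8$ and successive ratios at most $2e/12<\frac12$, so its sum is at most $16$. The lemma now follows from

$$\ln\mathbb Ee^X\le\mathbb Ee^X-1\le\mathbb EX+\sum_{k\ge2}\mathbb E|X|^k/k!. \qquad∎$$

**Proof of Theorem 1.** The second inequality is (5). For the first it suffices to treat finite $\alpha$, since the case $\alpha=\infty$ follows by a limit.

Fix an allocation $W$ and let $I=\{i:a_i>0,\ w_i>C\alpha a_i\}$. Let $b''$ consist of $x_i'$ for $i\in I$ and $x_i$ for $i\notin I$. Multiplying the bounds on the word densities gives $K^\star(b'')\le\exp(\sum_{i\notin I}a_i)\,K^\star(b')$. Therefore

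$$D_\alpha\big(K^\star(b)\|K^\star(b')\big)\le D_\alpha\big(K^\star(b)\|K^\star(b'')\big)+\sum_{i\notin I}a_i. \tag{8}$$

Join $b''$ to $b$ using (P2) for $i\in I$ and $\theta_i\equiv1$ for $i\notin I$. Fix a time and $0<\lambda\le\alpha$. For $i\in I$ put

$$\phi_i=2\lambda s_i/w_i,\qquad\chi_i=\phi_i+128\,\phi_i^2 .$$

Then $|\phi_i|\le8/C\le1/128$ and $|\chi_i|\le2|\phi_i|$. Define

$$T_{ij}=\phi_i(Y_i)+\big(\chi_i(Y_j)-\chi_i(Y_i)\big)\ell_{ij}(Y_j),$$

$$T^-=\sum_j\sum_{i\in I,\ i\le j}W_{ij}T_{ij},\qquad T^+=\sum_j\sum_{i\in I,\ i>j}W_{ij}T_{ij}.$$

By Lemma A3, $T^-+T^+$ has conditional expectation $2\lambda\widehat S$ given the bag.

Consider the $j$th inner sum of $T^-$, and condition on $Y_1,\dots,Y_{j-1}$. Apply Lemma A4 with:

- $g_i=\chi_i-\chi_i(Y_i)$ for $i\in I$ with $i<j$;
- $g_j=\phi_j$ if $j\in I$;
- $g_i=0$ otherwise.

All of these are bounded by $1/32$. For $i\in I$ with $i<j$,

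$$\phi_i(Y_i)+\int g_ip_i=128\big(\|\phi_i\|_{2,i}^2-\phi_i(Y_i)^2\big),\qquad 16\|g_i\|_{4,i}^2\le128\big(\|\phi_i\|_{4,i}^2+\phi_i(Y_i)^2\big).$$

When these are added the random terms cancel, leaving at most $256\|\phi_i\|_{4,i}^2$. For $i=j$ the corresponding quantity is $16\|\phi_j\|_{4,j}^2$. So the conditional exponential moment of the $j$th inner sum is at most

$$\exp\Big(256\sum_{i\in I,\ i\le j}W_{ij}\|\phi_i\|_{4,i}^2\Big).$$

This bound is deterministic, and the $j$th inner sum depends only on $Y_1,\dots,Y_j$. By successive conditioning, $\mathbb Ee^{T^-}$ is at most the product of these bounds over $j$. Revealing the variables in reverse order gives the corresponding bound for $T^+$. Thus

$$\begin{aligned}
\ln\mathbb Ee^{\lambda\widehat S}&\le\tfrac12\ln\mathbb Ee^{T^-}+\tfrac12\ln\mathbb Ee^{T^+}&&\text{“Jensen; Cauchy–Schwarz”}\\
&\le128\sum_{i\in I}w_i\|\phi_i\|_{4,i}^2&&\text{“the two product bounds”}\\
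&\le2^{17}\lambda^2\sum_{i\in I}\bar a_i^2/w_i&&\text{“(P2)”.}
\end{aligned}$$

Lemma A2 and (8) now bound the divergence by $\sum_i\psi_{C\alpha}(a_i,w_i)$. Take the infimum over $W$. ∎

**Proof of Theorem 2.** For (a) and (b) we use (P1) for every word, and write $X_i=\widehat{s_i(Y_i)}$. Suppose that $\ln\mathbb Ee^{\lambda X_i}\le c_i^2\lambda^2$ for all $\lambda>0$. Hölder's inequality with exponents $(\sum_lc_l)/c_i$, omitting unmoved words, gives $\ln\mathbb Ee^{\lambda\widehat S}\le(\sum_ic_i)^2\lambda^2$. Lemma A2 then gives $D_\alpha\le\alpha(\sum_ic_i)^2$. It remains to find the $c_i$.

*(a)* Fix $i$. For $j\ne i$ we have $p_j\ge\pi_jp_i$, where $\pi_j=e^{-\Delta_{ij}}$. Generate $Y_j$ from $p_i$ with probability $\pi_j$, and from the residual distribution otherwise. Let $J$ consist of $i$ and those $j$ for which the first option is taken, and put $M=|J|$.

Given $J$, the outputs indexed by $J$ are i.i.d. and independent of the rest. So $X_i$ is also the conditional expectation of $M^{-1}\sum_{j\in J}s_i(Y_j)$ given the bag. Since $s_i$ has mean zero and $|s_i|\le2a_i$,

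$$\mathbb Ee^{\lambda X_i}\le\mathbb E\cosh^M(2a_i\lambda/M)=\mathbb Ee^{2a_i\lambda\Sigma/M},$$

where $\Sigma$ is a sum of $M$ independent uniform signs.

For fixed $M$, let $\Sigma'$ omit the first sign. By symmetry and convexity,

$$\mathbb E\Sigma^{2l+2}=M(2l+1)\,\mathbb E\,\tfrac12\!\int_{-1}^1(\Sigma'+v)^{2l}dv\le M(2l+1)\,\mathbb E\Sigma^{2l}.$$

Also $|\Sigma|\le M$. The ratio of successive even moments of $\Sigma/M$ is therefore at most

$$\frac{2l+1}{\max(M,2l+1)}\le\frac32\cdot\frac{2l+1}{M+l}.$$

Consequently $\mathbb E[(\Sigma/M)^{2k}\mid M]\le(3/2)^k(2k-1)!!/M^{(k)}$, where $M^{(k)}=M(M+1)\cdots(M+k-1)$.

Put $\pi=e^{-L}\le\pi_j$ and $n=m_i/\pi$. Bernoulli's inequality gives $1-\pi_jv\le(1-\pi v)^{\pi_j/\pi}$. By the beta integral, for $k\ge1$,

$$\mathbb E\frac1{M^{(k)}}=\int_0^1\prod_{j\ne i}(1-\pi_jv)\,\frac{v^{k-1}dv}{(k-1)!}\le\int_0^{1/\pi}(1-\pi v)^{n-1}\frac{v^{k-1}dv}{(k-1)!}=\frac{1}{\pi^kn^{(k)}}\le m_i^{-k}.$$

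Summing the exponential series gives $\ln\mathbb Ee^{\lambda X_i}\le3\lambda^2a_i^2/m_i$, which proves (a).

*(b)* Take an optimal matching. The constant $3e^L$ follows from (a), because $m_i\ge Ne^{-L}$. For the other constant, Lemma A3 shows that $X_i=\widehat{T_i}$ for

$$T_i=s_i(Y_i)+\frac1N\sum_{j\ne i}\big(s_i(Y_j)-s_i(Y_i)\big)\ell_{ij}(Y_j).$$

Given $Y_i$, the summands are independent, have mean $-s_i(Y_i)$, and lie in intervals of length $2a_ie^L$. In particular $\mathbb E[T_i\mid Y_i]=s_i(Y_i)/N$.

Hoeffding's lemma says that a centred variable $U$ in an interval of length $c$ has $\ln\mathbb Ee^{\lambda U}\le\lambda^2c^2/8$. Applying it conditionally, and then to $s_i(Y_i)/N$, gives

$$\ln\mathbb Ee^{\lambda X_i}\le\frac{\lambda^2a_i^2\big((N-1)e^{2L}+1\big)}{2N^2}\le\frac{\lambda^2a_i^2e^{2L}}{2N}.$$

*(c)* Take a potential $u$ for $\epsilon d$. Shift and clip it so that $|u|\le L/2$, keeping its differences on the two bags. Define

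$$K(z)\{\pm1\}=\frac12\Big(1\pm\frac{u(z)}{1+L/2}\Big).$$

The logarithm of each probability is $1$-Lipschitz in $u$, so $K$ is $\epsilon d$-private.

Let $T$ be the sum of the outputs. Its means under $b$ and $b'$ differ by $N\gamma$, where $\gamma=\epsilon E_d(b,b')/(1+L/2)$. Jensen's inequality and Hoeffding's lemma give

$$D_1\ge\gamma\,\mathbb E_bT-\ln\mathbb E_{b'}e^{\gamma T}\ge N\gamma^2/2. \qquad∎$$

### A.2 Proofs Omitted from §4

Define the *crowd* of a set $U$ of indices by

$$m(U)=\sum_j\max_{i\in U}e^{-\Delta_{ij}},\qquad m(\emptyset)=0.$$

For $\tau\in[0,1]^N$ put $\mathcal M(\tau)=\int_0^1m(\{i:\tau_i>t\})\,dt$.

**Lemma A5 (Certificates).** Let $0<\beta<\infty$ and $R_\beta>0$. At least one of the following holds.

- (A) Some $\sigma\in[0,1]^N$ satisfies $\sum_i\bar a_i\sigma_i-\mathcal M(\sigma^2)/(8\beta)\ge R_\beta/4$.
- (B) Some nonempty $U\subseteq\{i:a_i>1\}$ satisfies $\sum_{i\in U}(a_i-1)-m(U)/(8\beta)\ge R_\beta/4$.

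*Proof.* For each $\tau$ there is an allocation with $\sum_iw_i\tau_i=\mathcal M(\tau)$. To construct it, let $\xi$ be standard exponential. Let word $j$ choose the first index maximising $\tau_i$ subject to $\Delta_{ij}\le\xi$, and let $W_{ij}$ be the probability that it chooses $i$. Condition (4) holds because $\Pr(\xi\ge t)=e^{-t}$. The chosen value exceeds $t$ with probability $\max_{i:\tau_i>t}e^{-\Delta_{ij}}$. Integrating over $t$ and summing over $j$ gives the claim.

Now, for $\sigma,\tau\in[0,1]^N$, consider

$$\Psi(W;\sigma,\tau)=\sum_i\Big[\bar a_i\sigma_i+(a_i-\bar a_i)\tau_i-\frac{w_i}{4\beta}(\sigma_i^2+\tau_i)\Big].$$

For fixed $W$, the $i$th term can be made at least $\frac12\psi_\beta(a_i,w_i)$. If $w_i\le\beta a_i$, take $\sigma_i=\tau_i=1$. Otherwise take $\sigma_i=\beta\bar a_i/w_i$ and $\tau_i=0$.

The function $\Psi$ is continuous, affine in $W$ and concave in $(\sigma,\tau)$, and both domains are compact and convex. By the minimax theorem, a single pair $(\sigma,\tau)$ has $\Psi\ge R_\beta/2$ for every $W$. Take for $W$ the average of the allocations constructed for $\sigma^2$ and for $\tau$. Then

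$$\frac{R_\beta}2\le\Big[\sum_i\bar a_i\sigma_i-\frac{\mathcal M(\sigma^2)}{8\beta}\Big]+\int_0^1\Big[\sum_{i:\tau_i>t}(a_i-\bar a_i)-\frac{m(\{i:\tau_i>t\})}{8\beta}\Big]dt .$$

Either the first bracket gives (A), or the integrand is at least $R_\beta/4$ for some $t$. In the latter case, deleting the indices with $a_i\le1$ from that level set gives (B). ∎

**Proof of Theorem 3.** Put $\beta=\alpha/C$ and assume $R_\beta>0$. Let $\alpha'=\alpha/(\alpha-1)$, so that $1<\alpha'\le2$ and $\alpha'-1\le2/\alpha$. For a nonnegative function $F$ of the output bag, Hölder's inequality gives

$$D_\alpha\big(K^\star(b)\|K^\star(b')\big)\ge\alpha'\ln\mathbb E_bF-\ln\mathbb E_{b'}F^{\alpha'}. \tag{9}$$

In both cases of the theorem the matching minimises $\sum_i\min(a_i,\frac12)$. For outward moves this is because $x_i$ is a nearest word of $b$ to $x_i'$. In both cases we also have

$$\Delta_{ij}\le\epsilon d(x_i',x_j')+2. \tag{10}$$

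We treat the two certificates of Lemma A5 in turn. All Lipschitz constants refer to $\epsilon d$.

*Certificate (A): the mechanism.* Take a potential for the pseudometric $\min(\epsilon d,\frac12)$, centre it and halve it. The resulting function $u$ is $\frac12$-Lipschitz, and

$$|u|\le\tfrac18,\qquad u(x_i)-u(x_i')=\tfrac12\min(a_i,\tfrac12).$$

For each $i$ with $\sigma_i>0$, let $n_i\ge1$ be the integer with $e^{-n_i}<\sigma_i\le e^{1-n_i}$. Taking minima over these indices, define for integers $k\ge0$

$$h(z)=\min_i\big(n_i+\epsilon d(z,x_i')\big),\qquad h_k(z)=\min_{i:\,n_i\le k+1}\big(n_i+\epsilon d(z,x_i')\big),\qquad v_k=1-|h_k-k| .$$

Each function is $1$-Lipschitz, except that an empty minimum gives $h_k\equiv\infty$ and $v_k\equiv-\infty$.

If $h(z)\le k+1$ then $h_k(z)=h(z)$. Otherwise $h_k(z)\ge h(z)>k+1$. Hence

$$v_k\le1-|h-k|,\qquad(v_k)_+=(1-|h-k|)_+ . \tag{11}$$

The mechanism outputs a level and a sign with probabilities

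$$K(z)\{(k,\pm)\}=\tfrac1{24}\,e^{\min(v_k(z),0)}\big(1\pm u(z)\,v_k(z)_+\big),$$

and outputs $\bot$ with the remaining probability. By (11), the probabilities of the pairs $(k,\pm)$ sum to at most $\frac1{12}\cdot2\big(1+\frac1{1-1/e}\big)<\frac12$.

*Privacy.* We check that the logarithm of each nonzero probability $K(\cdot)\{(k,\pm)\}$ is $1$-Lipschitz.

- Between two points where $v_k\le0$, this is immediate.
- Between two points where $v_k\ge0$, the product $uv_k$ is $\frac58$-Lipschitz and at most $\frac18$ in absolute value. The logarithm is thus $\frac57$-Lipschitz.
- If $v_k(z)>0>v_k(z')$, the logarithms differ by at most $\frac17v_k(z)-v_k(z')\le\epsilon d(z,z')$.

Sums of smooth functions are smooth, and (3) handles $\bot$. So $K$ is $\epsilon d$-private.

*The mean of the test.* Let $f(k,\pm)=\pm e^{-k}$ and $f(\bot)=0$. By (11), the mean of $f$ under $K(z)$ is

$$\bar f(z)=\tfrac1{12}u(z)\,\Xi(z),\qquad\Xi(z)=\sum_{k\ge0}e^{-k}(1-|h(z)-k|)_+ .$$

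As a function of $h$, $\Xi$ is the piecewise linear interpolation of $e^{-h}$ at the integers. Thus $e^{-h}\le\Xi\le1$, and $\ln\Xi$ is $(e-1)$-Lipschitz. In particular $\Xi(x_i')\ge\sigma_i/e$ and $|\bar f|\le1/96$. We claim that

$$u(x_i)\Xi(x_i)-u(x_i')\Xi(x_i')\ge\tfrac18\,\bar a_i\,\Xi(x_i').$$

If $a_i\ge\frac12$, then $u(x_i)=\frac18$ and $u(x_i')=-\frac18$, and the claim follows. If $a_i<\frac12$, the left side is at least

$$\Xi(x_i')\Big[\tfrac12a_i-\tfrac18\big(e^{(e-1)a_i}-1\big)\Big],$$

and $e^{(e-1)a_i}-1\le3a_i$ in this range. This proves the claim. It follows that

$$\ln\frac{1+\bar f(x_i)}{1+\bar f(x_i')}\ge\frac{\bar a_i\sigma_i}{97e}\ge\frac{\bar a_i\sigma_i}{270}. \tag{12}$$

*The second moment of the test.* Let $U_l=\{i:n_i=l\}$ and $G_l(z)=\max_{i\in U_l}e^{-\epsilon d(z,x_i')}$, with $G_l=0$ if $U_l$ is empty. We have $v_k\le1+k-h_k$ and $e^{-h_k}\le\sum_{l\le k+1}e^{-l}G_l$. Therefore

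$$\int f^2\,dK(z)\le\frac e{12}\sum_le^{-l}G_l(z)\sum_{k\ge l-1}e^{-k}\le\sum_le^{-2l}G_l(z).$$

By (10), $\sum_jG_l(x_j')\le e^2m(U_l)$. For $e^{-2l-2}<t\le e^{-2l}$ we have $U_l\subseteq\{i:\sigma_i^2>t\}$, so

$$\mathcal M(\sigma^2)\ge(1-e^{-2})\sum_le^{-2l}m(U_l).$$

Together these give

$$\sum_j\int f^2\,dK(x_j')\le9\,\mathcal M(\sigma^2). \tag{13}$$

*Conclusion for (A).* Apply (9) to $F=\prod_j(1+f(Y_j))$. Under $K(z)$, interpolation between the first and second moments gives

$$\ln\mathbb E(1+f)^{\alpha'}\le\alpha'\ln(1+\bar f(z))+(\alpha'-1)\frac{\int f^2\,dK(z)}{(1+\bar f(z))^2}.$$

Using (12) and (13),

$$D_\alpha\ge\frac1{270}\sum_i\bar a_i\sigma_i-\frac{19}\alpha\mathcal M(\sigma^2).$$

Since $270\cdot19/\alpha\le1/(8\beta)$, this is at least $R_\beta/1080\ge R_\beta/C$.

*Certificate (B): the mechanism.* This certificate requires some $a_i>1$, so the moves are outward. We use outputs $0$ and $1$, with $K(z)\{1\}=q(z)$. On $\mathcal X_0$ put

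$$q(z)=\max_{i\in U}e^{-\epsilon d(z,x_i')}\le1/e,$$

and at the new points put

$$1-q(x_j')=\begin{cases}e^{-a_j}&j\in U,\\(1-q(x_j))^2&j\notin U,\ a_j>1,\\1-q(x_j)&a_j\le1.\end{cases}$$

*Privacy.* On $\mathcal X_0$ privacy follows from (3). Distances to the new points add along their edges, so it remains to check each edge $(x_j,x_j')$.

- In the first case, all four probabilities lie in $[e^{-a_j},1]$.
- In the second case, both probability ratios lie in $[\frac12,2]$, and $2<e^{a_j}$.
- In the third case, the distributions are equal.

*Conclusion for (B).* Apply (9) to the indicator that every output is $0$. Word $j$ contributes $\alpha'\ln(1-q(x_j))-\ln(1-q(x_j'))$.

In the first case this is at least $a_j+2\ln(1-1/e)\ge a_j-1$. In the second it is nonnegative. In the third it equals

$$(\alpha'-1)\ln(1-q(x_j))\ge-\frac{4q(x_j)}\alpha\ge-\frac{4e}\alpha\max_{i\in U}e^{-\Delta_{ij}},$$

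because $\Delta_{ij}=\epsilon d(x_j,x_i')+a_j$ for $i\in U$. Summing over $j$, and using $4e/\alpha\le1/(8\beta)$,

$$D_\alpha\ge\sum_{i\in U}(a_i-1)-\frac{4e}\alpha\,m(U)\ge\frac{R_\beta}4\ge\frac{R_\beta}{C}. \qquad∎$$
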